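# The Critical Window of Stability in Reservoir Computing with a Noisy Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recurrent kernel limit predicts a sharp frontier between stability and chaos. We determine how accurate this prediction is for a reservoir of $N$ neurons with fixed Gaussian weights and erf or tanh activation. The input is i.i.d. with unit norm: a low-dimensional signal, plus $N$-dimensional noise that carries a fixed but arbitrarily small share of the power. Within $O(N^{-1/2})$ of a frontier point with nonzero input, we compute the squared distance between two identically driven copies of the reservoir, up to a factor $1+o(1)$, at all times between $N^{0.2}$ and $N^{0.52}$. It follows a logistic curve. Its rate differs from the kernel rate by an asymptotically Gaussian term of order $N^{-1/2}$, whose variance we identify. On the frontier, which the kernel classifies as stable, asymptotically half of all reservoirs forget exponentially over this time range, and the other half settle on a plateau. No function of the hyperparameters can tell these cases apart, but an average over $O(N^{0.22})$ steps of one trajectory does.

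## I. Introduction

In reservoir computing (RC), a recurrent network is drawn at random and only a linear readout is trained [1]. The network is useful only if it forgets its initial state. Large recurrent weights destroy this property, and reservoirs are commonly tuned close to the point where it is lost.

Mean-field theory locates this point for infinitely large networks [2]–[5]. Dong, Börve, Rafayelyan and Unser [6] use the recurrent kernel (RK) limit [7], [8] to obtain an explicit frontier for the erf activation. They show that the RK is stable up to and including the frontier, and they suggest searching for hyperparameters along it. Their analysis leaves finite-size effects aside. It is therefore natural to ask what a finite reservoir does on this curve.

Existing convergence results do not answer this question. Those of [8] redraw the weights at every step. With fixed weights, the limit is known for a fixed number of steps [9], [10], and general non-asymptotic bounds have constants that depend on this number [11], [12]. For approximate message passing in spiked models, polynomially many steps can be reached, with errors of order $\sqrt{t/N}$ up to logarithms [13]. Our question requires a growth rate accurate to $o(N^{-1/2})$ over $t\approx\sqrt N$ steps, where such errors are of order $N^{-1/4}$. The closest results are [14], [15], which identify the time scale $\sqrt N$ for linear recurrences. Finite-width corrections to criticality have also been studied for deep feedforward networks [16], [17].

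In this paper, we obtain the scaling limit of the stability metric of [6] in a nonlinear reservoir with fixed weights. Each draw of the weights has its own frontier, at a Gaussian distance of order $N^{-1/2}$ from the RK frontier. To our knowledge, no such limit was known for a driven nonlinear reservoir. The result has two restrictions: the input must contain some high-dimensional noise, and the reservoir is followed for $N^{0.52}$ steps rather than forever.

The proof starts from the Gaussian conditioning of [18], [19]. The new step shows that the difference between two trajectories is almost orthogonal to all their earlier states. The weight matrix then acts on this difference almost as if it had been redrawn, which reduces the error $\sqrt{t/N}$ to its cube.

Section II describes the model and its kernel limit. Section III states the results, and Section IV discusses their scope. The proofs are in the appendices.

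## II. Theoretical Background

### A. Reservoir Computing

*1) Definition.* Let $f=\operatorname{erf}$ or $f=\tanh$. The state $x_t\in\mathbb R^N$ evolves as

$$x_{t+1}=\frac1{\sqrt N}f(h_t),\qquad h_t=W_rx_t+W_i\,i_t .$$

The entries of $W_r$ and $W_i$ are independent, with laws $\mathcal N(0,\sigma_r^2)$ and $\mathcal N(0,\sigma_i^2)$. They are drawn once. Fix $d\ge1$ and $\beta\in(0,1]$. The input is the unit vector

$$i_t=\big(\sqrt{1-\beta}\,u_t,\ \sqrt\beta\,\nu_t\big)\in\mathbb R^{d+N}.\tag{1}$$

The signal $u_t$ and the noise $\nu_t$ are uniform on the unit spheres of $\mathbb R^d$ and $\mathbb R^N$. All draws are independent.

*2) Stability.* We use the test of [6]. Two copies start from independent $\mathcal N(0,I/N)$ states. They share the weights and the whole input, including its noise. The stability metric is

$$L_t=\|x_t-x_t'\|^2 .$$

### B. Recurrent Kernels

*1) Definition.* For centered jointly Gaussian $H,H'$ with variance $q$ and covariance $c$, set

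$$A(q)=\mathbb Ef(H)^2,\qquad B(q)=\mathbb Ef'(H)^2,\qquad K_q(c)=\mathbb Ef(H)f(H').$$

Since $f'(h)$ is positive and decreases with $|h|$, we have $B'<0$.

In the RK limit, the variance of the preactivations is iterated by $Q(q)=\sigma_r^2A(q)+\sigma_i^2$. Concavity of $f$ on $[0,\infty)$ gives $0\le qA'(q)\le A(q)\le1$, so

$$0\le\frac{d\log Q}{d\log q}\le\frac{\sigma_r^2}{\sigma_r^2+\sigma_i^2}.\tag{2}$$

For $\sigma_i>0$, there is thus a unique fixed point $q_*$, and $\lambda=Q'(q_*)<1$.

*2) Stability.* The RK metric starts at $\mathcal L_0=2$, with variance $\sigma_r^2+\sigma_i^2$. When the current variance is $q$, the metric is updated by

$$R_q(L)=2\big[K_q(q)-K_q(q-\sigma_r^2L/2)\big].$$

At the fixed point, $R_{q_*}(L)=\chi L-\kappa L^2+O(L^3)$, where

$$\chi=\sigma_r^2B(q_*),\qquad \kappa=\tfrac14\sigma_r^4\,\mathbb Ef''(\sqrt{q_*}Z)^2$$

and $Z$ is standard Gaussian. This logistic form is familiar from deep networks [20]. The frontier is the curve $\chi=1$.

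*3) Example.* For erf, the derivation in [6, App. B] gives the frontier

$$q_*=\frac{4\sigma_r^4}{\pi^2}-\frac14,\qquad \sigma_i^2=q_*-\frac{2\sigma_r^2}{\pi}\arcsin\frac{2q_*}{1+2q_*}.$$

(The formula printed in [6, Prop. 1] differs from this by misprints.) On this curve, $\lambda=1/(1+2q_*)$ and $\kappa=\sigma_r^2q_*/(1+4q_*)$.

## III. Results

The following assumptions hold throughout. The model is that of Section II-A, with $f$, $d$ and $\beta>0$ fixed. As $N\to\infty$, the pair $(\sigma_r,\sigma_i)$ converges to a frontier point with $\sigma_i>0$, and

$$\sqrt N(\chi-1)\to\mu\in\mathbb R .$$

We use three time scales, whose exponents are not optimized:

$$k=4\lfloor N^{0.1}\rfloor,\qquad n=\lfloor N^{0.22}\rfloor,\qquad T=\lfloor N^{0.52}\rfloor .$$

### A. Stability metric of a finite reservoir

Define the gain along a trajectory by

$$\hat\chi_t=\frac{\sigma_r^2}N\sum_{j=1}^Nf'(h_{t,j})^2 .$$

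Let $x_\circ=(\sqrt{A(q_*)},0,\dots,0)$. For the trajectory started at $x_\circ$, set

$$\chi_N=\mathbb E[\hat\chi_k\mid W_r,W_i].$$

This number depends on the weights, but not on the realized input or on the initial states of the test.

**Proposition 1.** *Let*

$$\Lambda(\delta,t)=\frac{\delta}{\kappa(1-e^{-\delta t})},\qquad \Lambda(0,t)=\frac1{\kappa t}.$$

*Under the assumptions above, with probability tending to one and uniformly for $N^{0.2}\le t\le T$,*

$$L_t=(1+o(1))\,\Lambda(\chi_N-1,t),\qquad \mathcal L_t=(1+o(1))\,\Lambda(\chi-1,t).$$

Over this time range, the only leading-order effect of finite size is to replace $\chi$ by $\chi_N$.

### B. Fluctuations of the frontier

Define

$$\Phi(h)=\sigma_r^2f'(h)^2+\frac{\sigma_r^4B'(q_*)}{1-\lambda}f(h)^2,\qquad \Gamma(c)=\operatorname{Cov}\big(\Phi(H),\Phi(H')\big),$$

where $H,H'$ have variance $q_*$ and covariance $c$. The first term of $\Phi$ is the direct contribution of a neuron to the gain. The second is its contribution through the variance of the preactivations.

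Let $c_\infty$ have the stationary law of the chain

$$c\mapsto\sigma_r^2K_{q_*}(c)+(1-\beta)\sigma_i^2\,u\cdot u',\tag{3}$$

where $u,u'$ are fresh independent signals at each step. This is the RK between two independent inputs. The map is a contraction of the interval $|c|\le q_*-\beta\sigma_i^2$ (Appendix D), so the law is unique. Set

$$\Sigma^2=\mathbb E\,\Gamma(c_\infty),$$

with all parameters evaluated at the limiting frontier point.

**Proposition 2.** *Under the same assumptions, $\sqrt N(\chi_N-\chi)$ converges in law to $\mathcal N(0,\Sigma^2)$. We have $\Sigma=0$ for $\beta=1$, while for $\beta<1$,*

$$\Sigma\ge\sqrt{\frac2d}\,(1-\beta)\,\frac{\sigma_i^2\sigma_r^2|B'(q_*)|}{1-\lambda}>0.\tag{4}$$

*Along either trajectory of the test, the average $\bar\chi=\frac1n\sum_{t=2k}^{2k+n-1}\hat\chi_t$ satisfies $\sqrt N(\bar\chi-\chi_N)\to0$ in probability.*

The bound (4) stays away from zero as $\beta\to0$, so the fluctuation does not fade with the noise.

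On the frontier, the two propositions give, for $t=\lfloor\tau\sqrt N\rfloor$ with $\tau>0$ and $\beta<1$,

$$\frac{L_t}{\mathcal L_t}\ \longrightarrow\ \frac{\tau\Sigma Z}{1-e^{-\tau\Sigma Z}}\qquad\text{in law.}$$

The RK metric is thus accurate for $N^{0.2}\le t=o(\sqrt N)$, and it fails at every positive multiple of $\sqrt N$.

### C. Limit on the accuracy of any frontier

Say that the reservoir *passes* the test if $L_T\le1/N$.

**Proposition 3.** *Assume in addition that $\beta<1$. With probability tending to one, exactly one of the following holds:*

- *$\chi_N<1$, $\bar\chi<1$, and $L_T\le\exp(-N^{0.01})$;*
- *$\chi_N>1$, $\bar\chi>1$, and $L_T=(1+o(1))(\chi_N-1)/\kappa>1/N$.*

*The probability of passing converges to $\mathbb P(\mu+\Sigma Z<0)$, which lies strictly between $0$ and $1$.*

Indeed, $\sqrt N(\chi_N-1)$ has a Gaussian limit with no atom at zero. With probability tending to one, we therefore have $|\chi_N-1|T\ge N^{0.01}$, and $\bar\chi-1$ has the sign of $\chi_N-1$. Proposition 1 then gives the two cases.

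For this test, the transition has width exactly of order $N^{-1/2}$ and is centered on the RK frontier at that scale. On the frontier, every prediction based only on $N$ and the hyperparameters is wrong with probability tending to $1/2$. The predictor $\bar\chi$ is right with probability tending to one, and it is available long before the two behaviors of $L_t$ separate.

## IV. Discussion

We have determined how far the frontier of [6] can be refined for the input (1). No deterministic correction removes its error of order $N^{-1/2}$, while a short measurement of the realized reservoir does. This supports the use of local criteria in the spirit of [5] for the last stage of tuning.

A window of at least this order is to be expected. Rescaling the $Nd$ signal weights by $1+o(N^{-1/2})$ barely changes their law, an argument in the style of [21]. That argument gives neither the location of the window, nor a matching upper bound, nor the dynamics inside it.

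Two extensions are not proved here. The first is the case $\beta=0$, which is the test of [6] in fixed input dimension. We use the noise to keep each new state–input vector away from the span of the earlier ones, and to make (3) contracting. The second is the limit $t\to\infty$ at fixed $N$. Our horizon is much longer than the relaxation time $\sqrt N$, but we do not show that the plateau or the decay lasts forever.

## Appendix A. Conditioning and concentration

### A. Notation

The constants $C,c>0$ and $\rho\in(0,1)$ do not depend on $N$ and may change from line to line. An event is *overwhelming* if its probability exceeds $1-N^{-D}$ for every $D$ and all large $N$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le N^aY$ is overwhelming for every $a>0$. Other bounds on random quantities, including $o(1)$, are deterministic bounds valid on an overwhelming event. All bounds are uniform in the time indices, so they hold simultaneously by a union bound.

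Set

$$W=[W_r/\sigma_r,\ W_i/\sigma_i],\qquad y_t=(\sigma_rx_t,\sigma_ii_t),\qquad q_t=\|y_t\|^2 .$$

Then $h_t=Wy_t$, the rows $w_j$ of $W$ are standard Gaussian, and $\|W\|\le C\sqrt N$. We identify $\mathbb R^N$ with the first block of $\mathbb R^{2N+d}$.

For a function $F(w)$, let $\mathsf P_NF=\frac1N\sum_jF(w_j)$. Let $\mathsf PF$ be its mean over an independent standard Gaussian $w$, with all parameters of $F$ held fixed.

Gaussian integration by parts shows that the Gaussian mean of a function with bounded second derivatives is Lipschitz in the covariance matrix. It also gives

$$\mathsf P\big[f'(w\cdot m)^2(w\cdot z)^2\big]=\|z\|^2B(\|m\|^2)+2(m\cdot z)^2B'(\|m\|^2).\tag{5}$$

### B. Adaptive queries

A *query* is a vector $z$ for which we reveal $Wz$. It may depend on the inputs, the initial states and the earlier answers. We orthonormalize the queries in order. When a query is already in the span, we add an arbitrary new orthogonal unit vector from the first block.

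Conditionally on the earlier answers, $W$ is still standard Gaussian on the orthogonal complement of the earlier basis vectors. The images of the basis vectors are therefore i.i.d. $\mathcal N(0,I_N)$, each independent of everything revealed before it [18], [19]. After $r$ queries, these images form an $N\times r$ standard Gaussian matrix $G$, independent of the inputs. If $z$ has coordinates $\ell$ in the basis, then $Wz=G\ell$.

**Lemma 1.** *Let $F(\xi,\theta)$ be a fixed $C^1$ function of $\xi\in\mathbb R^l$ and of $\theta$ in a compact box. Assume $|F|\le C(1+\|\xi\|^2)$ and $\|\nabla F\|\le C(1+\|\xi\|)^C$. After $r\le N^{0.6}$ queries,*

$$\sup\big|(\mathsf P_N-\mathsf P)F(w\cdot z_1,\dots,w\cdot z_l,\theta)\big|\prec\sqrt{r/N},$$

*where the supremum is over $\theta$ and all $z_1,\dots,z_l$ of norm at most $C$ in the span of the basis.*

*Proof.* In coordinates, the supremum is a function of $G$ alone. Fix $a<0.2$. For deterministic parameters, the summands are i.i.d. and subexponential. By Bernstein's inequality, a deviation $N^a\sqrt{r/N}$ has probability at most $2\exp(-cN^{2a}r)$. A net of mesh $N^{-C'}$ has $\exp(O(r\log N))$ points, so a union bound applies. All rows of $G$ have norm at most $N$ with overwhelming probability. For $C'$ large, the gradient bound then extends the estimate from the net to all parameters. ∎

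For a unit vector $e$ and a smooth $\phi$ with bounded derivatives,

$$\phi(w\cdot z+\theta\,w\cdot e)-\phi(w\cdot z)=\theta\,(w\cdot e)\int_0^1\phi'(w\cdot z+b\theta\,w\cdot e)\,db .$$

We always apply Lemma 1 after dividing such a difference by $\theta$. Its error then carries a factor $\theta$, however small $\theta$ is, and the error for its square carries a factor $\theta^2$.

Lemma 1 also gives $q_{t+1}=Q(q_t)+O_\prec(\sqrt{r/N})$. By (2), $j$ steps after a state of bounded norm,

$$|q_t-q_*|\le C\rho^j+O_\prec(\sqrt{r/N}).\tag{6}$$

The first term is absent if that state is $x_\circ$.

## Appendix B. Technical results for a pair of trajectories

We treat two kinds of pairs together:

- the *test pair*, for which we set $t_0=0$;
- a *restart pair* with $k\le t_0\le T$. Here $x_0$ is Gaussian or equal to $x_\circ$, we set $x_t'=x_t$ for $t<t_0$, and the second copy restarts from $x'_{t_0}=x_\circ$.

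Let $\varepsilon=N^{-0.24}$, which is of order $\sqrt{T/N}$. In both cases the norms are bounded, $L_{t_0}\ge c$, and $q_{t_0}-q'_{t_0}\prec\varepsilon$. For a restart pair, this follows from (6) and $|x_\circ\cdot x_{t_0}|\le N^{-1/2}$.

At each time we query first the midpoint and then the difference,

$$m_t=\tfrac12(y_t+y_t'),\qquad v_t=y_t-y_t' .$$

Thus $\|v_t\|^2=\sigma_r^2L_t$ and $m_t\cdot v_t=(q_t-q_t')/2$. For $t\ge t_0$, we have $v_t\ne0$ almost surely, because $f$ is injective and $W_r$ is invertible. Set $\varrho_t=|m_t\cdot v_t|/\|v_t\|$.

Let $V_t$ be the span of the basis vectors from times before $t$. Let $\mathcal F_t$ be generated by their images, the inputs and the initial states. Then $m_t$, $v_t$ and $V_{t+1}$ are $\mathcal F_t$-measurable. Let $\Pi_t$ be the orthogonal projection on $V_t+\mathbb Rm_t$, and write

$$v_t=p_t+s_te_t,\qquad p_t=\Pi_tv_t,$$

where $e_t$ is the new basis vector. The vector $We_t$ is standard Gaussian and independent of $\mathcal F_t$ and $Wm_t$.

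The noise blocks of vectors in $V_t$ lie in the span of $\nu_0,\dots,\nu_{t-1}$, which has dimension $o(N)$. The projection of $\nu_t$ on that span has norm $o(1)$. Hence

$$\operatorname{dist}(m_t,V_t)\ge c.\tag{7}$$

Writing $P_{V_t}$ for the projection on $V_t$, we deduce that for every $z$,

$$\|\Pi_tz\|\le C\big(\|P_{V_t}z\|+|z\cdot m_t|\big).\tag{8}$$

### A. Coarse estimates

**Lemma 2.** *Let $j=t-t_0$, with $t\le T$. For $0\le j\le2k$, we have $c/(1+j)\le L_t\le C/(1+j)$. For $j\ge k/4$,*

$$L_t\le C/k,\qquad \|m_t\|^2=q_*+o(1),\qquad \|v_{t+1}\|=(1+o(1))\|v_t\|.$$

*Proof.* Since $f$ is odd, its Hermite expansion gives $K_q'(z)=\sum_{l\ge0}a_l(z/q)^{2l}$ with $a_l\ge0$ and $\sum_la_l=B(q)$. Moreover $a_0>0$, and $\sum_{l\ge1}a_l>0$ because $f$ is nonlinear. Uniformly for $q$ in a compact subset of $(0,\infty)$,

$$c\le K_q'(z)\le B(q)-c(q^2-z^2).\tag{9}$$

We integrate this and use that $K_q''$ is bounded:

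$$\max\{c,\ \sigma_r^2B(q)-CL\}\le R_q(L)/L\le\sigma_r^2B(q)-cL .$$

By (2), $q_t-q_t'\prec\varepsilon$ for all $t\ge t_0$. Lemma 1 then gives $L_{t+1}=R_{(q_t+q_t')/2}(L_t)+O_\prec(\varepsilon)$. Since $\varepsilon k^2=O(N^{-0.04})$, it follows from (6) that, up to additive errors $o(k^{-2})$,

$$L_t\max\{c,\ 1-C\rho^j-CL_t\}\le L_{t+1}\le L_t(1+C\rho^j-cL_t).$$

As long as $L_t$ exceeds a fixed multiple of $1/k$, these errors are absorbed by changing the constants. Taking reciprocals gives

$$\frac{1}{(1+C\rho^j)L_t}+c\le\frac1{L_{t+1}}\le\frac{1+C\rho^j}{L_t}+C .$$

The product of the factors $1+C\rho^j$ converges, so the first claim follows by induction. For $j\ge k/4$, we have $L_{t+1}\le L_t-cL_t^2+o(k^{-2})$, which preserves $L_t\le C/k$. The claim on $m_t$ follows from (6).

For $j\ge k/4$, Lemma 1 and (5) now give

$$\frac{\|v_{t+1}\|^2}{\|v_t\|^2}=1+O(\varrho_t^2)+o(1),$$

$$|q_{t+1}-q_{t+1}'|\le(\lambda+o(1))|q_t-q_t'|+O_\prec(\varepsilon\|v_t\|).$$

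At $j=k/4$, the lower bound on $L_t$ gives $\varrho_t\prec\varepsilon\sqrt k$. Since $\lambda$ stays below one, induction keeps $\varrho_t=o(1)$. This proves the last claim. ∎

### B. The difference is almost orthogonal to the past

**Lemma 3.** *For $t_0+k/2\le t\le T$, we have $\|p_t\|\prec\varepsilon\|v_t\|$.*

*Proof.* We show that for $t\ge t_0+k/4$,

$$\|p_{t+1}\|\le(1-c)\|p_t\|+O_\prec(\varepsilon\|v_t\|).\tag{10}$$

The lemma follows by dividing by $\|v_{t+1}\|=(1+o(1))\|v_t\|$ and iterating for at least $k/4$ steps.

We drop the index $t$ from $m,v,p,s,e$, and write $\bar h=w\cdot m$. Let $D_z(w)$ and $S_z(w)$ be the difference and the half-sum of $f(\bar h+w\cdot z/2)$ and $f(\bar h-w\cdot z/2)$. For a function $F$, let $[F]=N^{-1/2}(F(w_j))_{j\le N}$. Then $v_{t+1}=\sigma_r[D_v]$, and the first block of $m_{t+1}$ is $\sigma_r[S_v]$. We split

$$D_v=D_{se}+(D_v-D_{se}).$$

*Step 1: the first term.* The function $D_{se}$ is odd in $w\cdot e$ and bounded by $Cs|w\cdot e|$. Given $\mathcal F_t$, the coordinates of $[D_{se}]$ are therefore independent, centered and subgaussian with scale $Cs/\sqrt N$. The space $V_{t+1}$ is $\mathcal F_t$-measurable and has dimension $O(T)$. Hoeffding's inequality along each of its basis vectors gives $\|P_{V_{t+1}}[D_{se}]\|\prec\varepsilon s$.

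By parity, $\mathsf P(D_{se}S_{se})=0$. Also $|S_v-S_{se}|\le C|w\cdot p|$. Lemma 1 thus gives

$$|[D_{se}]\cdot m_{t+1}|\le Cs\|p\|+O_\prec(\varepsilon s).$$

Since $s\le\|v\|=o(1)$, (8) yields

$$\|\Pi_{t+1}[D_{se}]\|\le o(1)\|p\|+O_\prec(\varepsilon\|v\|).\tag{11}$$

*Step 2: linearization of the second term.* This term vanishes if $p=0$. Otherwise, let $\hat p=p/\|p\|$ and

$$a=\sigma_r\big[f'(\bar h)\,w\cdot\hat p\big].$$

The quotient $(D_v-D_{se})/\|p\|$ equals $w\cdot\hat p$ times an average of values of $f'$ at points within $s|w\cdot e|+|w\cdot p|$ of $\bar h$. By Lemma 1,

$$\big\|\sigma_r[D_v-D_{se}]/\|p\|-a\big\|^2\le C\|v\|^2+O_\prec(\varepsilon)=o(1).\tag{12}$$

Lemma 1, (5) and $B'<0$ also give $\|a\|\le1+o(1)$.

*Step 3: a fixed part of $a$ leaves the range of $\Pi_{t+1}$.* We construct a vector that is correlated with $a$ and almost orthogonal to this range.

The functions $1,f,f',hf'$ are linearly independent. Indeed, in a linear relation the limits $h\to\pm\infty$ remove the first two, and $f'>0$. We can therefore fix smooth compactly supported $\psi_1,\psi_2$ whose Lebesgue integrals against these four functions are $(0,0,1,0)$ and $(0,0,0,1)$. Fix also a smooth compactly supported $\omega\ge0$ with $\omega(0)>0$.

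Write $\hat p=b+\gamma m$ with $b\in V_t$. By (7), $c\le\|b\|+|\gamma|\le C$. Let $h^0=w\cdot P_{V_t}m$, $\alpha=w\cdot b$ and $\eta=\operatorname{dist}(m,V_t)$. Let $\varphi_\eta$ be the density of $\mathcal N(0,\eta^2)$, and define

$$\Psi(w)=\omega(h^0)\,\frac{\tanh(\alpha)\,\psi_1(\bar h)+\gamma\,\psi_2(\bar h)}{\varphi_\eta(\bar h-h^0)}.$$

By (7) and the compact supports, $\Psi$ is bounded and satisfies the hypotheses of Lemma 1.

Given the restriction of $w$ to $V_t$, the variables $h^0,\alpha$ are fixed and $\bar h$ has density $\varphi_\eta(\cdot-h^0)$. Hence $\Psi$ and $\Psi f(\bar h)$ have conditional mean zero. Since $w\cdot\hat p=\alpha+\gamma\bar h$, we also have

$$\mathsf P\big(\Psi f'(\bar h)\,w\cdot\hat p\big)=\mathsf P\big(\omega(h^0)(\alpha\tanh\alpha+\gamma^2)\big)\ge c .$$

The last bound holds by compactness. The middle expression is continuous in $\gamma$ and in the covariance of $(h^0,\alpha)$, and it is positive whenever $\|b\|+|\gamma|>0$.

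Given $\mathcal F_t$, the coordinates of $[\Psi]$ are independent, centered and bounded by $C/\sqrt N$. As in Step 1, $\|P_{V_{t+1}}[\Psi]\|\prec\varepsilon$. By Lemma 1,

$$[\Psi]\cdot m_{t+1}=\sigma_r\mathsf P(\Psi f(\bar h))+o(1)=o(1),\qquad [\Psi]\cdot a\ge c .$$

Thus $\|\Pi_{t+1}[\Psi]\|=o(1)$ by (8), while $\|[\Psi]\|\le C$. It follows that $\|a-\Pi_{t+1}a\|\ge c$. As $\|a\|\le1+o(1)$, we get $\|\Pi_{t+1}a\|\le1-c$ with a smaller constant. Together with (11) and (12), this proves (10). ∎

### C. Comparison of the two gains

**Lemma 4.** *For $t_0+k\le t\le T$, we have $\varrho_t\prec\varepsilon^2$ and $\hat\chi_t-\hat\chi_t'\prec N^{-0.53}$.*

*Proof.* Let $\phi$ be $f^2$ or $f'^2$, and let $t\ge t_0+k/2$. Consider

$$Y=\mathsf P_N\big[\phi(w\cdot y_t)-\phi(w\cdot y_t')\big].$$

Condition on $\mathcal F_t$ and $Wm$. Then $Y$ is a $Cs/\sqrt N$-Lipschitz function of $We$, so it is within $O_\prec(s/\sqrt N)$ of its conditional mean. With $\phi_s(h)=\mathbb E\phi(h+sZ/2)$, symmetry of $Z$ shows that this mean is

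$$\mathsf P_N\big[\phi_s(\bar h+w\cdot p/2)-\phi_s(\bar h-w\cdot p/2)\big].$$

This is a difference across $p$, not across $v$. Replacing $\mathsf P_N$ by $\mathsf P$ therefore costs only $O_\prec(\varepsilon\|p\|)$. By Lemma 3 and $N^{-1/2}\le\varepsilon^2$,

$$Y=\mathbb E\phi(\sqrt{q_t}Z)-\mathbb E\phi(\sqrt{q_t'}Z)+O_\prec(\varepsilon^2\|v_t\|).$$

For $\phi=f^2$, this gives $\varrho_{t+1}\le(\lambda+o(1))\varrho_t+O_\prec(\varepsilon^2)$. The first claim follows after $k/2$ steps. For $\phi=f'^2$, it then gives $\hat\chi_t-\hat\chi_t'\prec\varepsilon^2\|v_t\|$, and $\varepsilon^2k^{-1/2}=O(N^{-0.53})$. ∎

### D. Update of the stability metric

**Lemma 5.** *For the test pair and $k\le t<T$,*

$$\frac{L_{t+1}}{L_t}=\hat\chi_t-(\kappa+o(1))L_t+\xi_t+O_\prec(N^{-0.53}),$$

*where $\xi_t\prec N^{-1/2}$ and $\sum_{t\in I}\xi_t\prec\varepsilon$ for every interval $I\subset[k,T)$.*

*Proof.* Write

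$$\zeta=\frac{w\cdot v}{\|v\|}=\hat s\,g+\tilde p,\qquad g=w\cdot e,\quad \hat s=\frac s{\|v\|},\quad \tilde p=\frac{w\cdot p}{\|v\|}.$$

By Lemma 3, $\hat s=1-o(1)$ and $\mathsf P_N\tilde p^2\prec\varepsilon^2$. The rows of $G$ have norm $O_\prec(\sqrt T)$, so $\max_j|\tilde p(w_j)|\prec\varepsilon\sqrt T$. Hence

$$\mathsf P_N\tilde p^6\prec\varepsilon^6T^2\le N^{-0.4}.$$

By Hölder's inequality, $\zeta$ can be replaced by $g$ in empirical moments of order at most six, at a cost $o(1)$. Since $We$ is independent of $Wm$, we obtain, for $l=1,2,3$ and smooth $\phi$ that is bounded together with its derivative,

$$\mathsf P_N\big[\phi(\bar h)\zeta^{2l}\big]=\mathbb E\phi(H)\,\mathbb EZ^{2l}+o(1),\qquad H=\sqrt{q_*}Z .$$

Taylor's formula, with uniform remainders, gives

$$D_v^2/\|v\|^2=\zeta^2f'(\bar h)^2+\tfrac1{12}\|v\|^2\zeta^4(f'f''')(\bar h)+O(\|v\|^4\zeta^6),$$

$$\tfrac12\big(f'(w\cdot y_t)^2+f'(w\cdot y_t')^2\big)=f'(\bar h)^2+\tfrac14\|v\|^2\zeta^2(f''^2+f'f''')(\bar h)+O(\|v\|^4\zeta^4).$$

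Apply $\sigma_r^2\mathsf P_N$ to both lines and subtract. The terms in $f'f'''$ cancel to leading order, leaving

$$\frac{L_{t+1}}{L_t}=\frac{\hat\chi_t+\hat\chi_t'}2-(\kappa+o(1))L_t+\sigma_r^2\,\mathsf P_N\big[f'(\bar h)^2(\zeta^2-1)\big].$$

By Lemma 4, the first term is $\hat\chi_t+O_\prec(N^{-0.53})$. The last term is the sum of

$$\xi_t=\sigma_r^2\,\mathsf P_N\big[f'(\bar h)^2\big(\hat s^2(g^2-1)+2\hat s\,g\tilde p\big)\big]$$

and

$$\frac{\sigma_r^2}{\|v\|^2}\,\mathsf P_N\big[f'(\bar h)^2\big((w\cdot p)^2-\|p\|^2\big)\big].$$

We have $m\cdot p=m\cdot v$. By Lemma 1 and (5), the second expression is $O(\varrho_t^2)+O_\prec(\varepsilon\|p\|^2/\|v\|^2)$. By Lemmas 3 and 4, this is $O_\prec(\varepsilon^3)$, and $\varepsilon^3=N^{-0.72}$.

Finally, $\xi_t$ has mean zero given $\mathcal F_t$ and $Wm$, so these variables are martingale differences. Since $\mathsf P_N\tilde p^2\le\|W\|^2/N$, their $L^r$ norms are at most $C_rN^{-1/2}$ for every $r$. The inequalities of Burkholder and Markov give the stated bounds. ∎

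## Appendix C. Proof of Proposition 1

### A. Time averages of the gain

For $t\ge2k$, let $X_t$ be the gain at time $t$ of a reservoir restarted from $x_\circ$ at time $t-k$. We apply Lemma 4 separately to each such restart pair and take a union bound:

$$\hat\chi_t-X_t\prec N^{-0.53}.\tag{13}$$

Computing $X_t$ takes only $k+1$ queries. Lemma 1 and (6) thus give $X_t-\chi\prec\sqrt{k/N}$. As $X_t$ is bounded, every $L^r$ norm of $X_t-\chi$ is at most $N^a\sqrt{k/N}$, for each $a>0$ and large $N$. We have $\mathbb E[X_t\mid W]=\chi_N$, so Jensen's inequality gives the same bounds for $\chi_N-\chi$. In particular,

$$\delta:=\chi_N-1\prec N^{-0.45}.$$

Given $W$, the variable $X_t$ depends only on $i_{t-k},\dots,i_t$. Within each residue class modulo $k+1$, the variables $X_t-\chi_N$ are therefore martingale differences. We apply Burkholder's inequality in each class and sum over the classes. For every interval $I\subset[2k,T]$,

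$$\sum_{t\in I}(X_t-\chi_N)\prec k\sqrt{|I|/N}.\tag{14}$$

Taking $|I|=n$ in (13) and (14) gives

$$\bar\chi-\chi_N\prec N^{-0.51}.\tag{15}$$

This holds both for a Gaussian initial state and for $x_0=x_\circ$.

### B. Solution of the recursion

By Lemma 5 and (13), for $2k\le t<T$ we can write

$$L_{t+1}=L_t\big(e^{\Delta_t}-(\kappa+o(1))L_t\big),\qquad \Delta_t=X_t-1+\xi_t+O_\prec(N^{-0.53}).$$

Here we used $(X_t-1+\xi_t)^2\prec k/N$ to take the logarithm. By (14) and Lemma 5, uniformly over intervals,

$$\sum_{t\in I}\Delta_t=|I|\delta+O_\prec\big(k\varepsilon+TN^{-0.53}\big)=|I|\delta+o(1).$$

Since $L_t$ and $\Delta_t$ are $o(1)$, the reciprocals satisfy

$$\frac1{L_{t+1}}=\frac{e^{-\Delta_t}}{L_t}+\kappa+o(1).$$

All terms in the iterated recursion are positive, so

$$\frac1{L_t}=(1+o(1))\Big(\frac{e^{-\delta(t-2k)}}{L_{2k}}+\kappa\sum_{j=0}^{t-2k-1}e^{-\delta j}\Big).$$

Let $J_t=\int_0^te^{-\delta r}dr$. For $t\ge N^{0.2}$, we have $J_t\ge\frac12N^{0.2}e^{-\delta t}$, because $N^{0.2}\delta=o(1)$. By Lemma 2, $1/L_{2k}\le Ck$. The initial term and the $2k$ missing terms of the sum are therefore $O(ke^{-\delta t})=o(J_t)$. Hence $1/L_t=(1+o(1))\kappa J_t$, which is the claim for $L_t$.

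For the RK, the proof of the bounds on $L_t$ in Lemma 2 applies without random errors. For $t\ge2k$, we then have

$$\mathcal L_{t+1}=\mathcal L_t\big(\chi+O(\rho^t)-(\kappa+o(1))\mathcal L_t\big).$$

The same computation applies with $\delta=\chi-1$. ∎

## Appendix D. Proof of Proposition 2

The claim on $\bar\chi$ is (15). By the same estimate, it suffices to prove the central limit theorem for $\bar\chi$ along the trajectory started at $x_\circ$. We query only $y_0,\dots,y_{2k+n}$. Let $\varepsilon_1=N^{-0.39}$, which is of order $\sqrt{n/N}$, and let $I=\{2k,\dots,2k+n-1\}$.

### A. Linearization

Let $E_t(\phi)=(\mathsf P_N-\mathsf P)\phi(w\cdot y_t)$. By (6), $q_t-q_*\prec\varepsilon_1$. Therefore

$$q_{t+1}-q_*=\lambda(q_t-q_*)+\sigma_r^2E_t(f^2)+O_\prec(\varepsilon_1^2),$$

$$\hat\chi_t-\chi=\sigma_r^2B'(q_*)(q_t-q_*)+\sigma_r^2E_t(f'^2)+O_\prec(\varepsilon_1^2).$$

We average both lines over $I$ and eliminate the average of $q_t-q_*$:

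$$\bar\chi-\chi=\frac1n\sum_{t\in I}E_t(\Phi)+O_\prec(\varepsilon_1/n+\varepsilon_1^2).\tag{16}$$

The error is $O_\prec(N^{-0.61})$.

### B. Reduction to independent rows

Let $M_{st}=y_s\cdot y_t$. Define a symmetric matrix $\bar M$, depending only on the signal, by $\bar M_{tt}=q_*$ and, for $s<t$,

$$\bar M_{st}=\mathbf 1_{s\ge1}\,\sigma_r^2K_{q_*}(\bar M_{s-1,t-1})+(1-\beta)\sigma_i^2\,u_s\cdot u_t .$$

Since $|K_{q_*}|\le A(q_*)$, the off-diagonal entries have modulus at most $q_*-\beta\sigma_i^2$. By (9) and $\chi\to1$, we have $0\le\sigma_r^2K_{q_*}'(z)\le\rho$ for $|z|\le q_*-\beta\sigma_i^2/2$. This also proves that (3) is a contraction.

We have $\nu_s\cdot\nu_t\prec N^{-1/2}$ for $s\ne t$, and $|x_\circ\cdot x_t|\le N^{-1/2}$ for $t\ge1$. By Lemma 1, $M$ obeys the recursion of $\bar M$ with errors $O_\prec(\varepsilon_1)$. Induction along the diagonals gives $M_{st}-\bar M_{st}\prec\varepsilon_1$, so

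$$\|M-\bar M\|_F\prec n\varepsilon_1\le N^{-0.17}.$$

The noise block alone gives $M\succeq cI$. The same therefore holds on the whole segment from $M$ to $\bar M$.

Let $\ell_t$ and $\bar\ell_t$ be the rows of the lower Cholesky factors of $M$ and $\bar M$. The vector $\ell_t$ lists the coordinates of $y_t$ in the query basis, so $h_t=G\ell_t$. Along the segment, the Cholesky factor $U$ satisfies

$$\dot U=U\operatorname{low}\big(U^{-1}(\bar M-M)U^{-\top}\big),$$

where $\operatorname{low}$ keeps the strictly lower part and half of the diagonal. The rows of $U$ have bounded norm, and $\|U^{-1}\|\le C$. Hence $\|\ell_t-\bar\ell_t\|\prec n\varepsilon_1$.

By Lemma 1, replacing $\ell_t$ by $\bar\ell_t$ in $E_t(\Phi)$ costs $O_\prec(n\varepsilon_1^2)=O_\prec(N^{-0.56})$. With $G_j$ the rows of $G$, (16) becomes

$$\sqrt N(\bar\chi-\chi)=\frac1{\sqrt N}\sum_{j=1}^NY_j+o(1),\qquad Y_j=\frac1n\sum_{t\in I}\Phi(G_j\cdot\bar\ell_t)-\mathbb E\Phi(\sqrt{q_*}Z).$$

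Given the signal, the $Y_j$ are i.i.d., centered and uniformly bounded. Their variance is

$$\Sigma_N^2=\frac1{n^2}\sum_{s,t\in I}\Gamma(\bar M_{st}).$$

### C. Study of the variance

Fix $r$. By contraction, an off-diagonal entry $\bar M_{st}$ with $s,t\in I$ is within $C\rho^r$ of the value obtained by running only the last $r$ steps of its recursion from zero. This value depends on the signal in the two windows of length $r$ that end at $s$ and $t$. When these windows are disjoint, it has the law of $r$ steps of (3).

For all but $O(rn^3)$ quadruples of times in $I$, the four windows are disjoint. The truncated version of $\Sigma_N^2$ therefore has variance $O(r/n)$. Since $\Gamma$ is Lipschitz, its mean has a limit within $C\rho^r$ of $\Sigma^2$. Letting $N\to\infty$ and then $r\to\infty$ shows that $\Sigma_N^2\to\Sigma^2$ in probability. The conditional characteristic function of $N^{-1/2}\sum_jY_j$ at $\theta$ is $\exp(-\theta^2\Sigma_N^2/2)+o(1)$. This proves the convergence in law.

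For $\beta=1$, the chain (3) contracts to zero, so $\Sigma=0$. In general, $\Phi$ is even, and its Hermite expansion gives

$$\Gamma(z)=\sum_{l\ge1}\frac{\big(\mathbb E\Phi^{(2l)}(H)\big)^2}{(2l)!}\,z^{2l}\ge\tfrac12\big(\mathbb E\Phi''(H)\big)^2z^2,\qquad H=\sqrt{q_*}Z .$$

Since $\mathbb E(f^2)''(H)=2A'(q_*)$ and $\mathbb E(f'^2)''(H)=2B'(q_*)$, we have

$$\mathbb E\Phi''(H)=\frac{2\sigma_r^2B'(q_*)}{1-\lambda}.$$

Finally, the term $u\cdot u'$ in (3) is centered, has variance $1/d$, and is independent of the previous value of the chain. Thus $\mathbb Ec_\infty^2\ge(1-\beta)^2\sigma_i^4/d$, and (4) follows. ∎
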